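# How Much Throughput Does Randomness Cost When AI Review Precedes Human Approval?

Claude

*Autonomous unpublished manuscript*

**Problem definition:** In the Markovian network of Lin and Zhang (2026), agents write code, an optional AI reviewer screens it, maintainers approve it, and rejected work is redone. A linear program bounds the long-run reward rate at scale $n$ by $nV$. Lin and Zhang attain this bound when $n$ grows before the horizon $T$, and they leave the opposite order open. We ask how close a finite system can come in the long run.

**Methodology/results:** With known parameters, a nonpreemptive policy, Shadow Tracking, comes within $O(\sqrt n+n/T)$ of the bound for every $n$ and $T$. A rank test on a matrix $M(z)$ built from the plan decides, for every instance, whether the optimal long-run loss is $o(\sqrt n)$ or $\Theta(\sqrt n)$. If $M$ has full column rank on the imaginary axis, the optimal reward is $nV-\Gamma\sqrt n+o(\sqrt n)$, where $\Gamma$ is the value of a Brownian control problem. Shadow Tracking then attains this expansion.

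**Managerial implications:** In the single-class, four-phase benchmark with excess demand, the square-root loss occurs exactly at the three staffing thresholds. With two classes it can also occur between breakpoints. We give such an instance and compute its constant.

## 1. Introduction

A team that merges agent-written code must divide its work among generation, AI review, and human approval. Lin and Zhang (2026) model this workflow as a many-server network and derive a staffing map, which gives the best average flows at each level of maintainer capacity. Their Theorem 2 shows that a policy called Quota Tracking earns the planned reward if the scale tends to infinity first and the horizon second.

An operator faces the other order, because the team has a fixed size and keeps running. Random fluctuations then leave scarce servers idle at some times and let valuable work become obsolete at others. A fluid limit does not measure these losses or show whether they can be avoided.

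This raises three questions. Is the plan attainable when the horizon grows first? What is the best possible correction to the planned reward? At which staffing levels does that correction matter? We answer them with three results.

First, the plan is attainable in any order of limits. Under the assumptions of Lin and Zhang, Shadow Tracking loses $O(\sqrt n+n/T)$ per unit time and forgets its initial state exponentially fast (Theorem 1). This settles the reverse-order question with a new policy. We make no claim about Quota Tracking itself.

Second, under a column-rank condition, we find the exact coefficient of $\sqrt n$ in the optimal long-run reward. We also give a policy within $o(\sqrt n)$ of the true optimum (Theorem 2). The condition allows nonunique prices, and the result covers staffing perturbations of order $\sqrt n$.

Third, without that condition, we decide whether a loss of order $\sqrt n$ is unavoidable (Theorem 3). It can be unavoidable even when the optimal approved flows and resource prices are unique, because a reallocation that relieves maintainers now may overload them later.

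### 1.1. Literature Review

**Human–AI workflows.** Lykouris and Weng (2024) study deferral to a congested human. Bartolucci and Vivo (2026) study how checking and rework offset faster generation, and Zhou et al. (2026) study diagnosis by scarce experts over a finite horizon. The closest work is Lin and Zhang (2026). The model and planning program are theirs, and our tracking proof adapts their return-weighted deficit function.

**Many-server control.** Atar et al. (2011) prove long-run fluid optimality for one pool. Diffusion-scale optimality is known for discounted cost (Atar et al. 2004, Atar 2005) and long-run cost (Arapostathis et al. 2015, Arapostathis and Pang 2019). In those models a job is served once. Here it visits several pools and may return, and the pools may be slack or saturated. We use two standard methods: smooth subsolutions (Fleming and Vermes 1989) and comparison of generators (Braverman et al. 2020). Steering a system by a virtual one appears in Stolyar and Tezcan (2010) and Hong et al. (2023).

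**Gaps to linear programs.** For restless bandits, Hong et al. (2024) obtain exponentially small gaps under conditions that include nondegeneracy and local stability. They also prove a square-root lower bound for a class of locally unstable instances, which is the closest precedent for the negative half of Theorem 3. Hong et al. (2026) obtain a bounded total gap for weakly coupled decision processes under similar conditions. Yan et al. (2024) use a Gaussian correction for degenerate finite-horizon bandits. The link between right-half-plane zeros and unavoidable variance comes from linear regulator theory (Kwakernaak and Sivan 1972, Francis 1979).

**Positioning.** These results do not cover the present network, which combines nonpreemption, routing, rework, and obsolescence. Our main tool is a pathwise bound that transfers controls to this network from a linear system with no state constraints. The cost of the transfer is proportional to the linear system's constraint violations.

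Sections 2 and 3 set up the model and the planning problems. Section 4 gives the policy and its guarantees, Section 5 determines when the square-root loss occurs, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2. Problem Formulation

### 2.1. Workflow

There are $I$ classes. Each has four nodes: generation $g$, AI review $r$, direct approval $d$, and approval after screening $s$. The three server pools are $g,r,h$, and pool $h$ serves both approval nodes.

A class-$i$ attempt is defective with probability $\alpha_i$. The reviewer falsely rejects with probability $\beta_i^{(I)}$ and falsely accepts with probability $\beta_i^{(II)}$. Put

$$p_{\mathrm{pass},i}=1-p_{\mathrm{rej},i}=(1-\alpha_i)(1-\beta_i^{(I)})+\alpha_i\beta_i^{(II)},\qquad q_{\mathrm{acc},i}=\frac{(1-\alpha_i)(1-\beta_i^{(I)})}{p_{\mathrm{pass},i}}.$$

Each class has five *activities*.

| Activity | Node | Pool | Next step |
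|---|---|---|---|
| $D$ | $g$ | $g$ | $d$ |
| $S$ | $g$ | $g$ | $r$ |
| $r$ | $r$ | $r$ | $s$ with probability $p_{\mathrm{pass},i}$, otherwise $g$ |
| $d$ | $d$ | $h$ | approval with probability $1-\alpha_i$, otherwise $g$ |
| $s$ | $s$ | $h$ | approval with probability $q_{\mathrm{acc},i}$, otherwise $g$ |

Activity $j$ works at node $b(j)$ in pool $p(j)$ and sends the task to node $b$ with probability $P_{jb}$. Its service time is exponential with rate $\mu_j=\mu_{b(j)}$, which equals $\mu_{g,i}$, $\mu_{r,i}$, or $\mu_{h,i}$. An approval earns $r_i$. The reward rate $\rho_j$ is $r_i\mu_j$ times the approval probability of $j$. A task waiting at $b$ becomes obsolete at rate $\theta_b$.

### 2.2. Stochastic Model and Control Problem

Class-$i$ tasks arrive at generation as a Poisson process of rate $n\lambda_i$. We view $\lambda$ as a vector over nodes and set $\Lambda=\sum_i\lambda_i$. Pool $p$ has

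$$N_p=\lfloor nn_p+\sqrt n\,\nu_p\rfloor$$

servers, and $\bar n=(n_g,n_r,n_h)$. Lin and Zhang take $\nu=0$. When $\nu\ne0$, we consider only large $n$.

Let $X_b$ and $Q_b$ count the tasks in service and waiting. Put $Z=X+Q$ and $\mathbf S=(X,Q)$. Vector norms are $\ell_1$ norms. The next assumption follows from those of Lin and Zhang and holds throughout.

**Assumption 1.** All $\lambda_i,\mu_b,\theta_b,r_i,n_p,p_{\mathrm{pass},i},p_{\mathrm{rej},i}$ are positive, $0<\alpha_i<1$, and $\beta_i^{(I)}<1$. Initial states are feasible, with $\sup_n\mathbb E|\mathbf S(0)|/n<\infty$.

A policy admits waiting tasks to service and routes each generation completion. It is nonanticipative and nonpreemptive, may idle or randomize, and knows the parameters. Lin and Zhang also require decisions to occur at events, with a bounded number per event. Our policies meet this requirement, and our impossibility results do not use it.

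Let $\phi_i(t)\in[0,1]$ be the predictable probability that a class-$i$ completion at time $t$ is sent to review. The activity levels are $x_{iS}=\phi_iX_{g,i}$, $x_{iD}=(1-\phi_i)X_{g,i}$, and $x_j=X_{b(j)}$ otherwise. With $\iota_p$ the number of idle servers, write $a(t)=(x,Q,\iota)$.

An *event* $e$ is an arrival, a completion with a given outcome, or an obsolescence. It moves $\mathbf S$ by a vector $\Delta_e$ and has intensity $\gamma_e(t)$, such as $n\lambda_i$, $\mu_jP_{jb}x_j$, or $\theta_bQ_b$. An admission at $b$ moves $\mathbf S$ by the vector $B_b$ that adds one to $X_b$ and subtracts one from $Q_b$. If $U_b$ counts admissions, then

$$d\mathbf S=\sum_e\gamma_e\Delta_e\,dt+\sum_bB_b\,dU_b+d\mathcal M,$$

where the martingale $\mathcal M$ is computable from the observed history.

Constants $C$ and $\kappa>0$ may change from line to line and do not depend on $n$ or time. Queue inflow is $O(n)$ and every waiting task can become obsolete. Hence, under every policy,

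$$\sup_t\mathbb E|\mathbf S(t)|+\sup_t\mathbb E\sum_e\gamma_e(t)\le Cn.\tag{1}$$

Write $\langle f\rangle_T=T^{-1}\int_0^T\mathbb Ef(t)\,dt$ and $\langle f\rangle=\limsup_T\langle f\rangle_T$. The expected reward rate is $R_n(T)=\langle\rho\cdot a\rangle_T$. The long-run reward is $R_n=\liminf_TR_n(T)$, and $R_n^*$ is its supremum over policies.

## 3. Steady-State Planning

### 3.1. Prices and the Response Matrix

For $a=(x,q,\iota)$ define

$$\begin{aligned}(Ga)_b&=\sum_{b(j)=b}x_j+q_b,\qquad (Fa)_p=\sum_{p(j)=p}x_j+\iota_p,\\(Ha)_b&=\sum_{b(j)=b}\mu_jx_j-\sum_j\mu_jP_{jb}x_j+\theta_bq_b.\end{aligned}$$

In the network, $Z=Ga$ has drift $n\lambda-Ha$, and $Fa=N$. The full stationary program of Lin and Zhang is

$$V=\max\{\rho\cdot a:\ Ha=\lambda,\ Fa=\bar n,\ a\ge0\}.\tag{2}$$

Optimal node prices $w$ and pool prices $\pi$ satisfy $V=w\cdot\lambda+\pi\cdot\bar n$ and $c:=H^\top w+F^\top\pi-\rho\ge0$. In particular, $w,\pi\ge0$.

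**Lemma 1 (Loss identity).** *Under every policy,*

$$R_n(T)=nV+\pi\cdot(N-n\bar n)-\langle c\cdot a\rangle_T-\frac{w\cdot\mathbb E[Z(T)-Z(0)]}{T}.$$

*Proof.* Average the identity $\rho\cdot a=w\cdot Ha+\pi\cdot N-c\cdot a$ and use the drift of $Z$. ∎

A feasible, bounded linear program has a strictly complementary optimal pair (Goldman and Tucker 1956). Fix such a pair, so that for each variable $k$ exactly one of $a_k^*$ and $c_k$ is positive. The set $J=\{k:a_k^*>0\}$ of *used* variables is the union of the supports of all optimal solutions. A node is *priced* if $w_b>0$, equivalently $q_b^*=0$. A pool is priced if $\pi_p>0$, equivalently $\iota_p^*=0$. Put $X_b^*=\sum_{b(j)=b}x_j^*$ and $\mathbf s^*=(X^*,q^*)$.

The *response matrix* $M(z)$ has a row for each priced node with $X_b^*>0$ and a row for each priced pool. Its entries for a used activity $j$ are

$$M_{bj}(z)=(z+\mu_j)\mathbf 1\{b(j)=b\}-\mu_jP_{jb},\qquad M_{pj}(z)=\mathbf 1\{p(j)=p\}.$$

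Identically zero columns are deleted. By flow balance, every priced node fed by a used activity is a row. The matrix does not depend on the chosen pair. At $z=0$ it is a submatrix of the constraints in (2), and at other $z$ it describes their response to a perturbation $e^{zt}$.

### 3.2. The Second-Order Problem

Let $y=(\hat X,\hat Q)$ be a deviation from the plan, in units of $\sqrt n$. A control $u$ consists of admission-rate corrections $u_b$ and routing corrections $v_i$. It lies in the cone

$$\mathbb U=\{u:\ u_b\ge0\text{ whenever }X_b^*=0\}.$$

This restriction expresses nonpreemption. Put $\phi_i^*=x_{iS}^*/X_{g,i}^*$, with $0/0=0$. Define $\hat a(y,u)=(\hat x,\hat Q,\hat\iota)$ by

$$\hat x_{iS}=\phi_i^*\hat X_{g,i}+v_i,\qquad \hat x_{iD}=(1-\phi_i^*)\hat X_{g,i}-v_i,\qquad \hat\iota_p=\nu_p-\sum_{b\in p}\hat X_b,$$

and $\hat x_j=\hat X_{b(j)}$ for the other activities.

Let $Ay+Bu$ have $\hat X_b$-component $u_b-\mu_b\hat X_b$ and $\hat Q_b$-component $\sum_j\mu_jP_{jb}\hat x_j-u_b-\theta_b\hat Q_b$. The matrix $A$ is triangular with negative diagonal, so $\|e^{At}\|\le Ce^{-\kappa t}$. Let $n\gamma_e^*$ be the intensities at $a=na^*$, and put $\Sigma=\sum_e\gamma_e^*\Delta_e\Delta_e^\top$. For a penalty $L>0$, consider

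$$dY=(AY+Bu)\,dt+\Sigma^{1/2}dW,\qquad \ell(y,u)=\sum_{k\notin J}\big(c_k\hat a_k^++L\hat a_k^-\big).\tag{3}$$

Define

$$\Gamma=\inf\mathbb E\,\ell(Y_0,u_0).$$

The infimum is over stationary, square-integrable solutions $(Y,u)$ with $u\in\mathbb U$, progressively measurable in a filtration for which $W$ is a Brownian motion. This is a convex problem with no state constraints. Negative queues and excess occupancy are allowed and penalized.

## 4. Shadow Tracking

The policy runs a copy of (3) on the network's own noise and lets this copy authorize admissions. Because the two systems share their noise, the difference between them has no martingale term.

### 4.1. Policy

Fix a bounded Lipschitz feedback $u(\cdot)$ with values in $\mathbb U$. Fix an integer $K$ with $K\Lambda\ge2(1+\max_b\mu_bX_b^*)$.

**Shadow.** Start from $Y^n(0)=(\mathbf S(0)-n\mathbf s^*)/\sqrt n$ and maintain

$$dY^n=\big(AY^n+Bu(Y^n)\big)dt+d\mathcal M/\sqrt n.$$

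Its unscaled state, variables, and admission rates are

$$(\tilde X,\tilde Q)=n\mathbf s^*+\sqrt n\,Y^n,\quad \tilde a=na^*+\sqrt n\,\hat a(Y^n,u(Y^n)),\quad \tilde u_b=n\mu_bX_b^*+\sqrt n\,u_b(Y^n).$$

We take $n$ large enough that $0\le\tilde u_b\le n\Lambda K/2$. For $u\equiv0$ this holds for every $n$.

**Routing.** Send a class-$i$ completion to review with probability $\tilde x_{iS}^+/(\tilde x_{iS}^++\tilde x_{iD}^+)$, evaluated just before the completion.

**Credits.** Node $b$ has pending credit $O_b$ and released credit $\Psi_b$, both initially zero. Between events,

$$\dot O_b=\tilde u_b-\mu_bO_b,\qquad \dot\Psi_b=-\mu_b\Psi_b.$$

At each external arrival, move $\min(O_b,K)$ from $O_b$ to $\Psi_b$ at every node.

**Admissions.** After each event, while some node has $\Psi_b\ge1$, a waiting task, and a free server, admit its oldest task and subtract one from $\Psi_b$.

**Lemma 2 (Pathwise tracking).** *The policy makes at most $4IK$ admissions per event, and $\mathbb EO_b(t)\le3K$. Put $\mathcal E=1+\sum_bO_b+|\tilde a^-|$. There are $C_0,\kappa_0>0$, depending only on $\mu,\theta,P$, such that*

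$$|a(t)-\tilde a(t)|\le C_0\Big(\mathcal E(t)+\int_0^te^{-\kappa_0(t-s)}\mathcal E(s)\,ds\Big).$$

From now on, take $L\ge L_0:=C_0(1+1/\kappa_0)\max_kc_k$.

### 4.2. Performance Guarantee

**Theorem 1 (Every scale and horizon).** *Let $\nu=0$. Every policy satisfies $R_n(T)\le nV+Cn/T$. For all $n\ge1$, $t\ge0$, and $T>0$, Shadow Tracking with $u\equiv0$ satisfies*

$$\mathbb E|a(t)-na^*|\le C\big(\sqrt n+ne^{-\kappa t}\big),\qquad R_n(T)\ge nV-C\big(\sqrt n+n/T\big).$$

*Here $a^*$ may be any optimal solution of (2). In particular, $0\le nV-R_n^*\le C\sqrt n$, and under this policy $R_n(T)/n\to V$ however $n$ and $T$ tend to infinity.*

The exact coefficient needs one more condition.

**Assumption 2 (Rigid plan).** $M(\mathrm i\omega)$ has full column rank for every real $\omega$.

A kernel vector would give a shift or oscillation of the plan that loses no fluid reward. A policy could use it to change the noise covariance. Assumption 2 excludes this possibility.

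**Theorem 2 (Second-order optimality).** *Fix $\nu$.*

1. *There is a sequence of Shadow Tracking policies with $R_n\ge nV+(\pi\cdot\nu-\Gamma)\sqrt n-o(\sqrt n)$.*
2. *Under Assumption 2,*

$$R_n^*=nV+(\pi\cdot\nu-\Gamma)\sqrt n+o(\sqrt n),$$

*so these policies are within $o(\sqrt n)$ of optimal.*

Under Assumption 2, it follows that $\Gamma$ is the same for all $L\ge L_0$. The feedbacks come from regularized versions of (3). We do not address the cost of computing them.

## 5. When the Square-Root Loss Occurs

**Theorem 3 (Rank test).** *Let $\nu=0$. Assumption 2 is not required.*

1. *If $M(z)$ has full row rank whenever $\operatorname{Re}z>0$, then $\Gamma=0$ and $nV-R_n^*=o(\sqrt n)$.*
2. *Otherwise $nV-R_n^*=\Theta(\sqrt n)$.*

A left null vector identifies a weighted task count that drifts away from its target under every use of the planned activities. Only costly actions can bring it back, and noise keeps displacing it.

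### 5.1. Single Class: Loss at the Thresholds

Let $I=1$ and suppose

$$\lambda>\mu_g(1-\alpha)n_g,\qquad q_{\mathrm{acc}}>1-\alpha,\qquad \beta^{(I)}>0,\qquad \mu_rn_r<\mu_gn_g.\tag{4}$$

The four phases of Lin and Zhang are separated by

$$n_h^{(1)}=\frac{p_{\mathrm{pass}}\mu_rn_r}{\mu_h},\qquad n_h^{(2)}=\frac{\mu_gn_g-p_{\mathrm{rej}}\mu_rn_r}{\mu_h},\qquad n_h^{(3)}=\frac{\mu_gn_g}{\mu_h}.$$

**Proposition 1.** *Under (4), Assumption 2 holds for every $n_h>0$. For $\nu=0$, therefore, $R_n^*=nV-\Gamma\sqrt n+o(\sqrt n)$, and $\Gamma>0$ exactly at the three thresholds.*

### 5.2. Multiple Classes: Loss Between Breakpoints

Let $(w^\circ,\pi^\circ)$ be a left null vector of $M(z)$, extended by zero to all nodes and pools. Put

$$m=-(zG+H)^\top w^\circ-F^\top\pi^\circ.\tag{5}$$

Then $m_k=0$ for $k\in J$. An unused variable pushes $w^\circ\cdot Z$ at rate $m_k$ and costs $c_k$ per unit time.

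**Proposition 2 (One unstable mode).** *Let $\nu=0$ and let $M$ be square. Suppose $\det M$ has exactly one zero $z_0$ with $\operatorname{Re}z_0\ge0$, and that it is simple and positive. For a real left null vector at $z_0$, put*

$$c_+=\min_{m_k>0}\frac{c_k}{m_k},\qquad c_-=\min_{m_k<0}\frac{c_k}{|m_k|},$$

*and let $\sigma^2$ be the variance rate of $w^\circ\cdot(\hat X+\hat Q)$ in (3). If each minimum is attained at the queue or idleness variable of a row of $M$, then*

$$\Gamma=\sigma\sqrt{z_0}\ \min_{s<t}\frac{c_+e^{s^2}+c_-e^{t^2}}{2\int_s^te^{x^2}dx}.$$

When $c_+=c_-$, the minimum equals $c_+\min_{t>0}e^{t^2}/(2\int_0^te^{x^2}dx)\approx0.92414\,c_+$.

**Example.** Take two classes with $\alpha_i=1/2$, $\beta_i^{(I)}=0.95$, $\beta_i^{(II)}=0$, $\lambda_i=10$, and all $\theta_b=3$. Let

$$\mu_g=(2,1),\quad\mu_r=(1,1),\quad\mu_h=(3,1),\quad r=(4,10),\quad\bar n=(6,1,5).$$

The plan bypasses review. Its generation levels are $(3,3)$, its maintainer levels are $(2,3)$, and $V=27$. Strictly complementary prices are

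$$\pi=(2,0,3),\quad w_g=(0,0),\quad w_r=(\tfrac14,\tfrac12),\quad w_d=(1,2),\quad w_s=(4,10).$$

The same routes and prices are optimal for $4<n_h<6$, so $n_h=5$ is not a breakpoint. Nevertheless, $\det M(z)=\pm(z-1)$. The null vector has $w_d^\circ=(1,2)$, $\pi_g^\circ=2$, and $\pi_h^\circ=-4$. The variables with $m_k\ne0$ are as follows.

| Variable | $q_{d,1}$ | $q_{d,2}$ | $\iota_g$ | $\iota_h$ | $x_{iS}$ | $x_{is}$ |
|---|---|---|---|---|---|---|
| $m_k$ | $-4$ | $-8$ | $-2$ | $4$ | $-2$ | $4$ |
| $c_k$ | $3$ | $6$ | $2$ | $3$ | $3/2$ | $3$ |

Thus $c_\pm=3/4$ and $\sigma^2=2(6\cdot1^2+3\cdot2^2)=36$. Theorem 2 and Proposition 2 give

$$R_n^*=27n-\Gamma\sqrt n+o(\sqrt n),\qquad\Gamma\approx4.1586.$$

The instability has a simple source. Moving an agent from class 1 to class 2 cuts its output rate from 2 to 1, which relieves maintainers at first. It also raises that agent's long-run maintainer load from $2/3$ to $1$.

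## 6. Conclusion

The staffing map can be implemented over an unlimited horizon with a loss of $O(\sqrt n)$ per unit time. The response matrix decides whether that order is necessary, and for rigid plans a convex Brownian problem gives the exact coefficient. An operator should therefore check the zeros of this matrix as well as the distance to a breakpoint.

Two questions remain. When the rank test holds, we do not determine the order of the loss below $\sqrt n$. When both the test and Assumption 2 fail, we obtain the order $\sqrt n$ and the upper coefficient $\Gamma$, but not the exact coefficient.

## Appendix A. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* **Admissions and credit.** Initially and after each admission round, every node has $\Psi_b<1$, an empty queue, or a full pool. This remains true until the next event. In these three cases, that event permits at most $K$, one, and one admissions at the node, respectively.

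The drift of $e^{O_b/K}$ is at most

$$\frac{n\Lambda}{2}e^{O_b/K}+n\Lambda\big(e^{O_b/K-1}+1-e^{O_b/K}\big)\le n\Lambda\big(1-\tfrac18e^{O_b/K}\big).$$

Hence $\mathbb Ee^{O_b/K}\le8$ and $\mathbb EO_b\le3K$.

**The service gap.** Put $\delta=\tilde X-X$ and $D=\tilde X+\tilde Q-Z$. The martingales cancel, so

$$d\delta_b=(\tilde u_b-\mu_b\delta_b)dt-dU_b,\qquad\dot D=-H(\tilde a-a),\qquad\delta(0)=D(0)=0.$$

The first equation gives $\delta_b=O_b+\Psi_b\ge0$. In particular, the routing denominator is at least one whenever a generation task is in service. The shadow equation is therefore well posed between events.

We claim that $\delta_b\le D_b^++\mathcal E$. If $\Psi_b<1$, then $\delta_b\le1+O_b$. If $Q_b=0$, then $\delta_b=D_b-\tilde Q_b$. If the pool $p$ of $b$ is full, then $\delta_b\le\sum_{b'\in p}\delta_{b'}\le\tilde\iota_p^-+1$. This proves the claim.

Thus $\delta_b'=\min(\delta_b,D_b^+)$ is within $\mathcal E$ of $\delta_b$. Let $\phi_j$ be the routing probability of a generation activity $j$, and set $\phi_j=1$ for other activities. The routing rule gives $|\tilde x_j-\phi_j\tilde X_{b(j)}|\le|\tilde a^-|$. Consequently,

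$$\tilde x_j-x_j=\phi_j\delta'_{b(j)}+O(\mathcal E),$$

$$\dot D_b=\sum_j\mu_jP_{jb}\phi_j\delta'_{b(j)}-\mu_b\delta_b'-\theta_b(D_b-\delta_b')+O(\mathcal E).\tag{6}$$

**Contraction.** Let $\zeta_b$ be the largest expected number of remaining services for a task at $b$, over all routing rules and without obsolescence. It is finite because every attempt is approved with probability at least $(1-\alpha_i)(1-\beta_i^{(I)})$. It satisfies $\zeta_{b(j)}\ge1+\sum_bP_{jb}\zeta_b$.

Put $\Phi=\sum_b\zeta_bD_b^+$. Since $\delta_b'=0$ when $D_b\le0$, equation (6) gives, almost everywhere,

$$\dot\Phi\le-\sum_b\mu_b\delta_b'-\sum_b\zeta_b\theta_b(D_b^+-\delta_b')+C\mathcal E\le-\kappa\Phi+C\mathcal E.$$

Hence $|\delta'(t)|\le\Phi(t)\le C\int_0^te^{-\kappa(t-s)}\mathcal E(s)ds$. By (6), $\dot D_b=-\theta_bD_b+O(|\delta'|+\mathcal E)$, so $|D|$ obeys a bound of the same form with a smaller $\kappa$. Every coordinate of $\tilde a-a$ is $O(|D|+\mathcal E)$, which proves the lemma. ∎

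*Proof of Theorem 1.* The bound for all policies follows from Lemma 1.

For any feedback, variation of constants gives $Y^n(t)=e^{At}Y^n(0)+Y'(t)$. By (1) and the martingale isometry,

$$\mathbb E|e^{At}Y^n(0)|\le C\sqrt n\,e^{-\kappa t},\qquad(\mathbb E|Y'(t)|^2)^{1/2}\le C(1+\|u\|_\infty),\tag{7}$$

with $C$ independent of $u$. Since $|\tilde a^-|\le|\tilde a-na^*|$, Lemma 2 yields

$$\mathbb E|a(t)-na^*|\le C_u(\sqrt n+ne^{-\kappa t}).\tag{8}$$

Take $u\equiv0$ and average over $[0,T]$. Strict complementarity was not used. ∎

## Appendix B. Proof of Theorem 2

### B.1. Test Functions

Let $\mathcal L^uf=(Ay+Bu)\cdot\nabla f+\frac12\operatorname{tr}(\Sigma\nabla^2f)$. Call $f$ *regular* if it has bounded continuous derivatives of orders one to three.

**Lemma 3.** *Let $\varepsilon>0$.*

1. *There is a regular convex $f$, independent of $\hat Q_b$ whenever $q_b^*>0$, such that $\ell(y,u)+\mathcal L^uf(y)\ge\Gamma-\varepsilon$ for all $y$ and all $u\in\mathbb U$.*
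2. *There are a regular $f$ and a bounded Lipschitz feedback $u$ with values in $\mathbb U$ such that, for all $y$,*

$$\ell(y,u(y))+\mathcal L^{u(y)}f(y)\le\Gamma+\varepsilon+\frac{\varepsilon|y|}{1+\|u\|_\infty}.$$

*Proof.* Let $\varrho_\eta$ denote a smooth, even probability density supported in the ball of radius $\eta$. For $0<\eta<1$, put $\ell_\eta=\ell*\varrho_\eta+\frac\eta2\|u\|_2^2$, convolving in $(y,u)$. By convexity, $\ell_\eta\ge\ell$. Define

$$h_\eta(y)=\inf\mathbb E_y\int_0^\infty e^{-\eta^2t}\ell_\eta(Y_t,u_t)\,dt,$$

over progressively measurable controls in $\mathbb U_\eta=\mathbb U\cap\{|u|\le\eta^{-2}\}$.

The dynamics are linear and the cost is convex, so $h_\eta$ is convex. Under a common control, two trajectories differ by $e^{At}$ times their initial difference. Thus $h_\eta$ is Lipschitz uniformly in $\eta$, and

$$h_\eta(y+y')+h_\eta(y-y')-2h_\eta(y)\le C|y'|^2/\eta.$$

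Together with convexity, this makes $\nabla h_\eta$ Lipschitz. The zero control gives $0\le\eta^2h_\eta(0)\le C$. If $q_b^*>0$, then $\hat Q_b$ enters neither the cost nor the drift of another coordinate, so $h_\eta$ does not depend on it.

We use the standard fact that the continuous value function of a discounted diffusion control problem, with Lipschitz data and a compact control set, is a viscosity solution of its Bellman equation (Lions 1983; Fleming and Soner 2006, Chapter V). Moments of $Y$ are bounded uniformly in time here, so any positive discount rate is allowed. Because $h_\eta$ is twice differentiable almost everywhere,

$$\eta^2h_\eta=\min_{u\in\mathbb U_\eta}\{\ell_\eta(\cdot,u)+\mathcal L^uh_\eta\}\quad\text{a.e.}\tag{9}$$

The minimizer $u_\eta(y)$ of $\ell_\eta(y,u)+Bu\cdot\nabla h_\eta(y)$ is Lipschitz in $y$ by strong convexity. Comparison with $u=0$ gives $\|u_\eta\|_\infty\le C/\eta$.

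Choose a sequence $\eta\downarrow0$ along which $\eta^2h_\eta(0)\to\Gamma'$ and $h_\eta-h_\eta(0)\to h$ locally uniformly. We first prove both parts with $\Gamma'$ in place of $\Gamma$.

For part 1, fix $u\in\mathbb U$. For small $\eta$, (9) gives $\eta^2h_\eta\le\ell_\eta(\cdot,u)+\mathcal L^uh_\eta$. Convolve in $y$ with $\varrho_\tau$ and let $\eta\downarrow0$. This gives

$$\Gamma'\le\ell(y,u)+\mathcal L^u(h*\varrho_\tau)(y)+C\tau.$$

The error comes only from shifting $y$ in $\ell$ and in $Ay$, so it is uniform in $y$ and $u$. Take $\tau$ small.

For part 2, evaluate (9) at $u_\eta$ and convolve. Since $u_\eta$ is Lipschitz,

$$\ell(y,u_\eta(y))+\mathcal L^{u_\eta(y)}(h_\eta*\varrho_\tau)(y)\le\eta^2h_\eta(0)+C\eta^2|y|+C_\eta\tau.$$

We have $\eta^2(1+\|u_\eta\|_\infty)\to0$. Take $\eta$ small and then $\tau$ small.

It remains to identify $\Gamma'$. Itô's formula gives $\mathbb E\mathcal L^uf(Y)=0$ for every stationary solution, so part 1 implies $\Gamma\ge\Gamma'$. Under the feedback of part 2, variation of constants bounds the second moments of $Y$. The Krylov–Bogolyubov theorem then gives a square-integrable stationary solution with $\mathbb E|Y|\le C(1+\|u\|_\infty)$. Thus $\Gamma\le\Gamma'+C\varepsilon$ for every $\varepsilon$. ∎

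### B.2. Attainability

Run Shadow Tracking with the feedback in Lemma 3(2). By Taylor's formula, the drift of $f(Y^n)$ differs from $\mathcal L^uf(Y^n)$ by at most

$$C_f\sum_e\big(|\gamma_e/n-\gamma_e^*|+\gamma_en^{-3/2}\big).$$

By (8), this error has long-run average $O(n^{-1/2})$. At fixed $n$, $\mathbb E|f(Y^n(t))|$ is bounded in $t$, so the average drift tends to zero. Using (7), we obtain

$$\limsup_n\langle\ell(Y^n,u(Y^n))\rangle\le\Gamma+C\varepsilon.$$

Lemma 2 and the choice of $L$ give

$$\langle c\cdot a\rangle\le\big\langle c\cdot\tilde a+L|\tilde a^-|\big\rangle+C\le\sqrt n\,\langle\ell\rangle+L\sum_{k\in J}\langle\tilde a_k^-\rangle+C.$$

For $k\in J$, use (7) and the inequality $(|x|-b)^+\le x^2/b$ with $b=na_k^*$. The initial term in (7) has zero long-run average, so $\langle\tilde a_k^-\rangle\le C_u$. Therefore $\limsup_n\langle c\cdot a\rangle/\sqrt n\le\Gamma+C\varepsilon$. Let $\varepsilon$ decrease sufficiently slowly with $n$ and apply Lemma 1. This proves part 1.

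### B.3. Optimality

We first show that a good policy cannot suppress the noise that matters. Let $\mathcal B$ be the set of nodes with $X_b^*>0$ whose used activities are all columns of $M$.

**Lemma 4.** *Under Assumption 2, for every $\tau\in(0,1)$, every policy, and every $b\in\mathcal B$,*

$$\langle(X_b^*-X_b/n)^+\rangle\le C\tau+C_\tau\big(n^{-1/2}+\langle c\cdot a\rangle/n\big).$$

*Proof.* Let $\bar a=a/n-a^*$ on $[0,T]$ and $\bar a=0$ elsewhere. Let $\bar x$ be its restriction to the columns of $M$, and write $\partial$ for the distributional time derivative.

The distribution $(\partial G+H)\bar a$ consists of the martingale increments of $Z/n$ on $[0,T]$ and point masses at $0$ and $T$ of bounded expected size. Also, $F\bar a=O(n^{-1/2})$ on $[0,T]$. Restrict these equations to the rows of $M$, where all other used variables have zero coefficients. They express $M(\partial)\bar x$ as the sum of the terms just listed and a fixed linear combination of $\bar a_k$ and $\partial\bar a_k$ for $k\notin J$. For these $k$, we have $0\le\bar a_k\le C\,c\cdot a/n$.

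Let $\psi$ be a smooth probability density supported in $[0,\tau]$, with Fourier transform $\hat\psi$. By Assumption 2,

$$\hat\psi(\omega)\big[M(\mathrm i\omega)^*M(\mathrm i\omega)\big]^{-1}M(\mathrm i\omega)^*$$

is a Schwartz function times a rational matrix with no real poles. Its inverse transform is therefore a Schwartz kernel. Convolution with this kernel sends $M(\partial)\bar x$ to $\psi*\bar x$.

Move derivatives onto the kernel. Bound the martingale term by the isometry and (1), and bound the other terms by Young's inequality. This gives

$$\langle|\psi*\bar x|\rangle_T\le C_\tau\big(T^{-1}+n^{-1/2}+\langle c\cdot a\rangle_T/n\big).$$

By nonpreemption, for $t\ge\tau$, $X_b(t)$ is at least $(\psi*X_b)(t)$ minus the number of completions at $b$ in $(t-\tau,t]$. That number has mean at most $Cn\tau$. Unused activities contribute nonnegatively to $X_b$, so the claim follows. ∎

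By part 1, it suffices to consider policies with $\langle c\cdot a\rangle\le C\sqrt n$. Take $f$ from Lemma 3(1). Call a direction *flat* if $f$ is constant along it. Letting controls that do not appear in $\ell$ grow shows the following.

- For every $b$, $B_b\cdot\nabla f\ge0$. If $X_b^*>0$, then $B_b$ is flat.
- If both generation activities of class $i$ are used, moving a task from $Q_{d,i}$ to $Q_{r,i}$ is a flat direction.

The queue directions of unpriced nodes are flat as well.

Apply $f$ to the real state $y=(\mathbf S-n\mathbf s^*)/\sqrt n$. Define a control $u$ by $u_b=0$ and $v_i=(x_{iS}-\phi_i^*X_{g,i})/\sqrt n$. Then $a=na^*+\sqrt n\,\hat a(y,u)+O(1)$, so $\sqrt n\,\ell(y,u)\le c\cdot a+C$. Moreover,

$$\frac1{\sqrt n}\sum_e\gamma_e\Delta_e=Ay+Bu-\sqrt n\sum_b\mu_bX_b^*B_b,$$

and the last sum is flat. Admissions cannot decrease $f$. Put $f_e=\Delta_e^\top\nabla^2f(y)\Delta_e\in[0,C_f]$. Apart from admissions, the drift of $f(y)$ is at least

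$$\mathcal L^uf(y)-\frac12\sum_e(\gamma_e^*-\gamma_e/n)f_e-C_fn^{-3/2}\sum_e\gamma_e.\tag{10}$$

We bound the middle sum. Arrivals contribute zero, and events with $\gamma_e^*=0$ contribute at most zero. An obsolescence event with $\gamma_e^*>0$ occurs at an unpriced node, so it has $f_e=0$.

The remaining events are completions of used activities. Group them by node $b$. If $b$ has two used activities, their jumps differ by a flat direction. They then have the same $f_e$ and total intensity $\mu_bX_b$. If $b$ has one used activity $j$, then $x_j\ge X_b-C\,c\cdot a$.

If $b\notin\mathcal B$, some used activity at $b$ starts and ends only at unpriced nodes or in approval. Its jumps are sums of flat directions, so the whole group contributes zero. Therefore

$$\sum_e(\gamma_e^*-\gamma_e/n)f_e\le C_f\Big(\sum_{b\in\mathcal B}(X_b^*-X_b/n)^++c\cdot a/n\Big).$$

Average (10) over time. By (1), $\mathbb E|f(y(t))|$ is bounded in $t$. Lemmas 3 and 4 give

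$$\langle c\cdot a\rangle/\sqrt n\ge\Gamma-\varepsilon-C_f\tau-C_{f,\tau}n^{-1/2}.$$

Let $n\to\infty$, then $\tau\downarrow0$, and then $\varepsilon\downarrow0$. Lemma 1 completes the proof. ∎

## Appendix C. Proof of Theorem 3

### C.1. Full Row Rank

In (3), call $\hat Q_b$ and $\hat\iota_p$ the *outputs* when $b$ and $p$ are rows of $M$. Let $o^0$ be the output of the stationary solution with $u=0$. Let $\Theta(z)$ be diagonal, with entry $z+\theta_b$ for a node and $1$ for a pool. Functions of $\partial$ act on stationary processes through their spectral representation.

**Lemma 5.** *Let $\nu=0$. Let $o$ and $\Upsilon$ be adapted, mean-square continuous, square-integrable processes, jointly stationary with the uncontrolled solution. Suppose*

$$M(\partial)\Xi(\partial)\Upsilon=\chi(\partial)\Theta(\partial)(o^0-o),$$

*where $\Xi$ is a real polynomial matrix and $\chi$ is a real polynomial with no zero in $\operatorname{Re}z>0$. Suppose also that the spectral measure of $o^0-o$ has no atom where $\chi(\mathrm i\omega)=0$. Then*

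$$\Gamma\le\mathbb E\sum_k(c_ko_k^++Lo_k^-).$$

*Proof.* For $\varepsilon>0$ and a large fixed integer $l$, put

$$x'=\Xi(\partial)\,\chi(\partial+\varepsilon)^{-1}(1+\varepsilon\partial)^{-l}\,\Upsilon.$$

All poles lie in the open left half-plane. Hence $x'$ and $\partial x'$ are convolutions of $\Upsilon$ with causal, exponentially decaying kernels. Both are adapted, stationary, and square-integrable.

Extend $x'$ by zero to all activities and apply the control

$$u_b=(\partial+\mu_b)\sum_{b(j)=b}x_j',\qquad v_i=x_{iS}'-\phi_i^*(x_{iS}'+x_{iD}').$$

It lies in $\mathbb U$, because $u_b=0$ when $X_b^*=0$, and it adds $x'$ to the activity levels. Unused activities, and queues with $X_b^*=q_b^*=0$, vanish in the uncontrolled solution and remain zero. Only the outputs contribute to $\ell$. They equal

$$o^0-\Theta(\partial)^{-1}M(\partial)x'=o^0-\frac{\chi(\partial)}{\chi(\partial+\varepsilon)(1+\varepsilon\partial)^l}(o^0-o).$$

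Every root of $\chi$ has nonpositive real part, so the multiplier has modulus at most one on the imaginary axis. It tends to one wherever $\chi\ne0$. By dominated convergence, the outputs tend to $o$ in mean square as $\varepsilon\downarrow0$. ∎

Suppose $M$ has full row rank in $\operatorname{Re}z>0$. Its Smith normal form gives a real polynomial matrix $\Xi_0$ with $M\Xi_0=\chi\,\mathrm{Id}$. Here $\chi$ is the last invariant factor, and it vanishes only where the rank drops. The process $o^0$ is a linear image of a centered Ornstein–Uhlenbeck process, so it has a spectral density. Lemma 5 with $o=0$, $\Upsilon=o^0$, and $\Xi=\Xi_0\Theta$ gives $\Gamma=0$. Theorems 1 and 2(1) now prove part 1.

### C.2. A Rank Drop

Let $(w^\circ,\pi^\circ)\ne0$ be a left null vector at $z$, where $\operatorname{Re}z>0$. Put $\xi=w^\circ\cdot(Z-nGa^*)\in\mathbb C$. Admissions do not change $\xi$. By (5), its drift under any policy is

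$$z\xi+m\cdot a+\pi^\circ\cdot(N-n\bar n)=z\xi+O(1+c\cdot a).\tag{11}$$

We claim that its jumps $\Delta_e\xi$ satisfy

$$\sum_e\gamma_e|\Delta_e\xi|^2\ge\kappa n-C(1+c\cdot a).\tag{12}$$

If some $w_{g,i}^\circ\ne0$, arrivals give (12). Suppose instead that $w^\circ$ vanishes at all generation nodes. Every used activity satisfies

$$\mu_j\Big(\sum_bP_{jb}w_b^\circ-w_{b(j)}^\circ\Big)=zw_{b(j)}^\circ+\pi_{p(j)}^\circ.\tag{13}$$

If $\pi^\circ=0$, then (13) forces $w^\circ=0$, first at approval nodes and then at review nodes. Thus $\pi_p^\circ\ne0$ for some priced pool $p$.

Every used activity $j$ in this pool has a positive-probability outcome that moves $\xi$. Otherwise (13) would give $w_{b(j)}^\circ=-\pi_p^\circ/z\ne0$. Then $b(j)$ would be a review or approval node, and a return to generation or an approval would move $\xi$, a contradiction. The levels of the used activities in pool $p$ sum to at least $N_p-C\,c\cdot a$. This proves (12).

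Identify $\mathbb C$ with $\mathbb R^2$, let $|\xi|$ denote the modulus, and take $f(\xi)=(n+|\xi|^2)^{1/2}$. This function is convex and 1-Lipschitz, and its Hessian is at least $nf^{-3}\mathrm{Id}$.

The term $z\xi$ in (11) contributes $(\operatorname{Re}z)|\xi|^2/f$ to the drift of $f$. This is at least $\kappa\sqrt n$ when $|\xi|\ge\sqrt n$. When $|\xi|<\sqrt n$, the jumps are bounded, so the second-order term is at least $\kappa n^{-1/2}\sum_e\gamma_e|\Delta_e\xi|^2$. In both cases the drift of $f$ is at least

$$\kappa\sqrt n-C(1+c\cdot a).$$

By (1), its long-run average is zero. Hence $\langle c\cdot a\rangle\ge\kappa\sqrt n-C$ for every policy. Lemma 1 and Theorem 1 prove part 2. ∎

## Appendix D. Proofs of the Propositions

*Proof of Proposition 1.* By Lemma 1 and Proposition 1 of Lin and Zhang (2026), with their proofs, the optimal approved flows are unique. They use only the screened route when $n_h\le n_h^{(1)}$, only the direct route when $n_h\ge n_h^{(3)}$, and both routes in between. The work that feeds them fills

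- pool $h$ exactly when $n_h\le n_h^{(3)}$;
- pool $r$ exactly when $n_h^{(1)}\le n_h\le n_h^{(2)}$;
- pool $g$ exactly when $n_h\ge n_h^{(2)}$.

Other optimal solutions of (2) only add work that becomes obsolete downstream. Such work can wait at $r$ and $d$ exactly when generation has spare capacity. It can wait at $s$ exactly when review has spare capacity too. Node $g$ is unpriced by (4). This determines $M$ inside each phase.

| Range of $n_h$ | Node rows | Pool rows | Columns | $\pm\det M(z)$ |
|---|---|---|---|---|
| $(0,n_h^{(1)})$ | none | $h$ | $s$ | $1$ |
| $(n_h^{(1)},n_h^{(2)})$ | $s$ | $r,h$ | $r,d,s$ | $z+\mu_h$ |
| $(n_h^{(2)},n_h^{(3)})$ | $r,d,s$ | $g,h$ | all five | $\mu_g(z+\mu_h)(z+\mu_rp_{\mathrm{rej}})$ |
| $(n_h^{(3)},\infty)$ | $d$ | $g$ | $D,d$ | $z+\mu_h$ |

Each matrix is nonsingular for $\operatorname{Re}z\ge0$. At $n_h^{(1)}$, the second matrix loses column $d$. At $n_h^{(2)}$, the third gains the row of pool $r$. At $n_h^{(3)}$, the fourth gains the row of pool $h$. Each threshold matrix thus has full column rank on the imaginary axis and more rows than columns. Apply Theorems 2 and 3. ∎

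*Proof of Proposition 2.* Assumption 2 holds, so we may take $L$ as large as needed. The argument for (12) gives $\sigma>0$. As in (11), $\xi=w^\circ\cdot(\hat X+\hat Q)$ satisfies

$$d\xi=(z_0\xi+m\cdot\hat a)\,dt+\sigma\,dW^\circ\tag{14}$$

for a scalar Brownian motion $W^\circ$.

**Lower bound.** The ratio in the proposition diverges when the interval shrinks or an endpoint diverges. Its minimum $g$ is therefore attained. The first-order conditions give $s=-g/c_+$ and $t=g/c_-$. On $[s,t]$, define

$$\varphi(x)=e^{-x^2}\Big(2g\int_s^xe^{y^2}dy-c_+e^{s^2}\Big)=e^{-x^2}\Big(c_-e^{t^2}-2g\int_x^te^{y^2}dy\Big).$$

Minimality of $g$ gives $-c_+\le\varphi\le c_-$. Also, $\varphi'+2x\varphi=2g$ and $\varphi'(s)=\varphi'(t)=0$. Extend $\varphi$ by constants to a $C^1$ function. Then $\varphi'+2x\varphi\ge2g$ everywhere.

Choose $f$ with $f'(\xi)=\varphi(\xi\sqrt{z_0}/\sigma)$. It satisfies

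$$z_0\xi f'+\tfrac12\sigma^2f''\ge\sigma\sqrt{z_0}\,g.$$

By the definition of $c_\pm$, we have $\ell+f'\,m\cdot\hat a\ge0$ when $L$ is large. Itô's formula and stationarity in (14) give $\mathbb E\ell\ge\sigma\sqrt{z_0}\,g$.

**Upper bound.** Let $k_\pm$ be outputs attaining $c_\pm$. Put $\xi_1=\sigma s/\sqrt{z_0}$ and $\xi_2=\sigma t/\sqrt{z_0}$. For $\vartheta>z_0$, define target outputs

$$o_{k_+}=\frac{\vartheta(\xi_1-\xi)^+}{m_{k_+}},\qquad o_{k_-}=\frac{\vartheta(\xi-\xi_2)^+}{|m_{k_-}|},$$

with all others zero. Here $\xi$ solves $d\xi=(z_0\xi+m\cdot o)dt+\sigma dW^\circ$. Together with the uncontrolled solution of (3), it forms a Feller process with bounded second moments. We may therefore take the two jointly stationary.

The density of $\xi$ is proportional to

$$\exp\big\{\big(z_0\xi^2-\vartheta\operatorname{dist}(\xi,[\xi_1,\xi_2])^2\big)/\sigma^2\big\}.$$

Rescale the distance to $[\xi_1,\xi_2]$ by $\sqrt\vartheta$ and use dominated convergence. This gives $\mathbb E\sum_kc_ko_k\to\sigma\sqrt{z_0}\,g$ as $\vartheta\to\infty$.

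It remains to check Lemma 5. Put $\bar o=o^0-o$, and let $\xi^0$ be the uncontrolled version of (14). Then $(\partial-z_0)(\xi^0-\xi)=m\cdot\bar o$. On the outputs, (5) reads $m=-\Theta(z_0)(w^\circ,\pi^\circ)$. Hence

$$(w^\circ,\pi^\circ)\cdot\Theta(\partial)\bar o=(\partial-z_0)\Big(\sum_bw_b^\circ\bar o_b-\xi^0+\xi\Big).$$

Since $z_0$ is simple, each row of $\operatorname{adj}M(z_0)$ is a multiple of $(w^\circ,\pi^\circ)$. Also, $z-z_0$ divides $\operatorname{adj}M(z)-\operatorname{adj}M(z_0)$. With $\Upsilon=(\bar o,\xi^0-\xi)$, there is thus a real polynomial matrix $\Xi$ such that

$$\operatorname{adj}M(\partial)\,\Theta(\partial)\bar o=(\partial-z_0)\Xi(\partial)\Upsilon.$$

Multiply by $M(\partial)$ and cancel $\partial-z_0$, whose symbol is nonzero on the imaginary axis. This gives the identity in Lemma 5 with $\chi(z)=\det M(z)/(z-z_0)$, which has no zero in $\operatorname{Re}z\ge0$. Therefore $\Gamma\le\mathbb E\sum_kc_ko_k$. Let $\vartheta\to\infty$. ∎
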